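\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\tr}{\top}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill $\square$}

\begin{document}

\title{A Short Proof of a Corrected Recursive Feasibility Theorem for Parallel Linear MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence and recursive feasibility theorem of Shi, Jiang, Oravec, and Houska for parallel linear-quadratic model predictive control (MPC), in a corrected form. Each inner iteration is written as a projection followed by a reflection. The linear rate then follows by tracking the distance to the intersection of a polyhedron with its mirror image. Recursive feasibility follows if the resulting iteration bound is met at every sampling time, under the original standing assumption that the finite and infinite horizon costs agree at the feasible measured states. There are two corrections: the state error must be squared, and the rate constant must be allowed to depend on the measurement and on a bound for the initialization error. An example with three states shows that both are necessary. An explicit iteration bound that involves no rate constant is derived as well.
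\end{abstract}

\section{Introduction}
\label{sec::intro}

Real-time implementations of model predictive control (MPC)~\cite{Rawlings} stop their optimization routine after finitely many iterations. If there are state constraints, the remaining numerical error can steer the plant to a state at which the next problem has no solution. A classical remedy is to tighten the constraints along the horizon, as Chisci, Rossiter, and Zappa~\cite{Chisci} do for disturbances. Shi, Jiang, Oravec, and Houska~\cite{Shi} combine separable margins of this type with the parallel MPC scheme from~\cite{Jiang}, a variant of ALADIN~\cite{Houska}. Their main result~\cite[Thm.~1]{Shi} bounds the error after $\overline m$ iterations by a geometric sequence and deduces how large $\overline m$ must be for recursive feasibility.

\bigskip
\noindent
The proof in~\cite{Shi}, the only one that we know of, has two parts. The rate is imported from two theorems of~\cite{Jiang}, whose analysis uses conjugate functions and multi-parametric quadratic programming. Feasibility is obtained from an auxiliary terminal region, a set of admissible pairs, and an induction along the horizon. The present proof needs none of these. Its central step, Lemma~\ref{lem::rate}, expands one square and applies Hoffman's bound~\cite{Hoffman}, whose short proof is included. No result of~\cite{Shi} or~\cite{Jiang} is used.

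\bigskip
\noindent
The theorem cannot be proved exactly as printed. It bounds a norm by a quadratic form in the initialization error, and both of its conclusions can fail when that error is small. We therefore square the norm and adjust the iteration bound accordingly. The printed inequalities follow whenever the initialization error is not small (Remark~\ref{rem::printed}). We also make explicit that the rate constant depends on the measurement and on a bound for the initialization error, and we show that neither dependence can be removed. The assumptions are those of~\cite{Shi}. In particular, the terminal weight solves the Riccati equation and, for the feasibility claim, the finite and infinite horizon costs agree at the feasible measured states. No constraint qualification or uniqueness of multipliers is needed.

\bigskip
\noindent
The tools are classical. The inner loop is an instance of Peaceman--Rachford splitting~\cite{Lions}, and combining a decreasing distance with an error bound is a standard route to linear rates~\cite{Bauschke}. The closest results of this kind concern Dykstra's method for half-spaces~\cite{Deutsch} and Douglas--Rachford splitting for piecewise linear-quadratic problems~\cite{Pena,Treek}. As noted in~\cite[Sect.~4.1.2]{Treek}, the results of that paper do not cover the Peaceman--Rachford operator, which is not averaged. We get around this by measuring the distance to a reflection-invariant polyhedron instead of the distance to the primal-dual solutions.

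\subsection*{Outline}
Section~\ref{sec::mpc} describes the controller. Section~\ref{sec::rate} derives its convergence rate, and Section~\ref{sec::feas} completes the proof of the theorem. Section~\ref{sec::case} contains the example that makes the corrections necessary.

\subsection*{Notation}
We write $\|x\|_Q^2 = x^\tr Q x$, and $\lambda_{\min}(Q)$ is the smallest eigenvalue of $Q$. For sets, $X \oplus Y = \{x+y \mid x \in X,\, y \in Y\}$ and $X \ominus Y = \{x \mid \{x\} \oplus Y \subseteq X\}$. Subscripts on states and inputs refer to time, and superscripts count iterations.

\section{Parallel MPC with Constraint Margins}
\label{sec::mpc}

This section recalls the setting of~\cite{Shi}. The system $x^+ = Ax+Bu$ is stabilizable, and its constraint sets $\mathbb X$ and $\mathbb U$ are closed polyhedra with the origin in their interiors. The weights $Q$, $R$, $P$ are positive definite. The matrix $P$ solves the algebraic Riccati equation, so that $\|x\|_P^2$ is the least infinite horizon cost from $x$ in the absence of constraints.

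\subsection{The tightened problem}
Fix a gain $K$, constants $\beta \in (0,1)$ and $r>0$, and an ellipsoid $\mathbb Z$ with
\begin{equation}
\label{eq::Z}
(A+BK)\,\mathbb Z \subseteq \beta\, \mathbb Z \qquad \text{and} \qquad \{x \mid \|x\|_2 \leq r\} \subseteq \mathbb Z .
\end{equation}
These are the first two constraints of the semi-definite program that defines $\mathbb Z$ in~\cite[Eq.~(11)]{Shi}. We do not need the others. The tightened sets are the polyhedra
\[
\mathbb Y_k \defeq \mathbb X \ominus (1-\beta^k)\mathbb Z \qquad \text{and} \qquad \mathbb W_k \defeq \mathbb U \ominus (1-\beta^k)K\mathbb Z ,
\]
and the problem associated with a measurement $\hat x$ is
\begin{equation}
\label{eq::MPC}
\begin{aligned}
V_N(\hat x) \defeq \min_{x,u} \;\; & \|x_N\|_P^2 + \sum_{k=0}^{N-1} \left( \|x_k\|_Q^2 + \|u_k\|_R^2 \right) \\
\text{s.t.} \;\; & \left\{
\begin{aligned}
& x_0 = \hat x, \quad \forall k \in \{0,\ldots,N-1\}: \\
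& x_{k+1} = Ax_k + Bu_k, \quad x_{k+1} \in \mathbb Y_{k+1}, \quad u_k \in \mathbb W_k .
\end{aligned}
\right.
\end{aligned}
\end{equation}
The value $V_\infty(\hat x)$ is defined likewise, with $N=\infty$ and no terminal cost.

We collect the unknowns in $y = [u_0,x_1,u_1,\ldots,u_{N-1},x_N]$ and set
\[
H = \mathrm{diag}(R,Q,R,\ldots,R,P), \qquad \langle y,y' \rangle = y^\tr H y', \qquad \|y\|^2 = \langle y,y \rangle .
\]
Distances, projections, normals, and orthogonality in this space always refer to this inner product. The equations $x_{k+1}-Ax_k-Bu_k=0$ are written as $Gy=g$, and
\[
\mathcal C \defeq \{\, y \mid u_k \in \mathbb W_k, \ Ax_k+Bu_k \in \mathbb Y_{k+1} \ \text{ for } 0 \leq k < N \,\},
\]
both with $x_0=\hat x$. The measurement enters only the right-hand sides of these constraints. Up to a constant in the objective,~\eqref{eq::MPC} minimizes $\|y\|^2$ over $y \in \mathcal C$ subject to $Gy=g$. If it is feasible, it has a unique minimizer $y^\star$. Since the constraints are polyhedral, there is a multiplier $\lambda^\star$ such that $y^\star$ minimizes $\|y\|^2 + (\lambda^\star)^\tr Gy$ over $\mathcal C$. We fix any such multiplier.

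\subsection{The real-time iteration}
Algorithm~\ref{alg::mpc} is the controller of~\cite[Sect.~4.1]{Shi} in stacked notation. The vector $w$ collects the guesses that are called $z$ and $v$ there, and~\eqref{eq::stepA} separates into one small problem per stage.

\begin{algorithm}[htbp]
\caption{Parallel MPC with constraint margins~\cite{Shi}.}
\label{alg::mpc}
\textbf{At each sampling time}, given $\hat x$ and an initialization $(w^1,\lambda^1)$:
\begin{enumerate}
\item For $m=1,\ldots,\overline m$, compute
\begin{align}
\label{eq::stepA}
y^m &= \underset{y \in \mathcal C}{\mathrm{argmin}} \;\; \|y\|^2 + (\lambda^m)^\tr G y + \|y-w^m\|^2 , \\
\label{eq::stepB}
w^{m+1} &= \underset{w}{\mathrm{argmin}} \;\; \|w+w^m-2y^m\|^2 \quad \text{s.t.} \quad Gw=g ,
\end{align}
and $\lambda^{m+1} = \lambda^m+\delta^m$, where $\delta^m$ is the multiplier of~\eqref{eq::stepB}.
\item Apply the first block $u_0$ of $y^{\overline m}$. The next state is $x_0^+ = A\hat x+Bu_0$.
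\item Shift $w$ and $\lambda$ by one stage to obtain the next initialization.
\end{enumerate}
\end{algorithm}

\noindent
With $\mu^m = \frac12 H^{-1}G^\tr \lambda^m$ and $\mu^\star = \frac12 H^{-1}G^\tr \lambda^\star$, the initialization error of~\cite[Eq.~(8)]{Shi} takes the form\footnote{The expression in~\cite{Shi} also contains $\|z_0-\hat x\|_Q^2$. The guess $z_0$ has no influence on the iterates, and all our upper bounds remain valid if this non-negative term is added.}
\[
\Delta \defeq \|w^1-y^\star\|^2 + \|\mu^1-\mu^\star\|^2 .
\]

\section{Reflections and Convergence Rates}
\label{sec::rate}

In this section, $\hat x$ is fixed with $V_N(\hat x)<\infty$, and the inner loop is continued for all $m \geq 1$.

\subsection{The iteration as a projection and a reflection}
Let $\Pi$ be the projection onto $\mathcal C$. Let $M$ be the linear reflection that equals $-I$ on $\ker G$ and $I$ on its orthogonal complement. It preserves norms and satisfies $M^2=I$. We define
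\[
s^m = \tfrac12 (w^m-\mu^m), \quad s^\star = \tfrac12 (y^\star-\mu^\star), \quad d^m = s^m-s^\star, \quad e^m = y^m-y^\star .
\]

\begin{lemma}
\label{lem::reflection}
We have $\|d^1\|^2 \leq \Delta/2$, $y^\star = \Pi(s^\star)$, and, for all $m \geq 1$,
\begin{equation}
\label{eq::recursion}
y^m = \Pi(s^m) \qquad \text{and} \qquad d^{m+1} = M(d^m-e^m) .
\end{equation}
\end{lemma}

\textit{Proof.}
The first claim follows from $\|a-b\|^2 \leq 2\|a\|^2+2\|b\|^2$. The objective of~\eqref{eq::stepA} equals $2\|y-s^m\|^2$ plus a constant, so $y^m=\Pi(s^m)$. For the data $(y^\star,\lambda^\star)$ its minimizer is $y^\star$, so $y^\star=\Pi(s^\star)$. The stationarity condition of~\eqref{eq::stepB} reads $w^{m+1}+\mu^{m+1} = 2(y^m-s^m)$. Subtracting $y^\star+\mu^\star = 2(y^\star-s^\star)$ gives
\[
2(d^m-e^m) = -(w^{m+1}-y^\star) - (\mu^{m+1}-\mu^\star) .
\]
The first bracket on the right lies in $\ker G$, and the second is orthogonal to $\ker G$. Hence, $M$ maps the right-hand side to $2d^{m+1}$. \qed

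\subsection{Linear convergence}
The next lemma is a special case of Hoffman's bound~\cite{Hoffman}, with its standard proof.

\begin{lemma}
\label{lem::hoffman}
Let $F$ and $F'$ be intersecting polyhedra, each given by finitely many inequalities $\langle a_i,\cdot \rangle \leq b_i$ with $\|a_i\|=1$. There is a constant $h>1$, depending only on the vectors $a_i$, such that $\dist(d,F \cap F') \leq h \dist(d,F)$ for all $d \in F'$.
\end{lemma}

\textit{Proof.}
Let $p$ be the projection of $d$ onto $F \cap F'$. Then $d-p = \sum_i t_i a_i$ with $t_i \geq 0$, where the sum runs over inequalities that are active at $p$. By Carath\'eodory's theorem, these $a_i$ can be taken linearly independent. There are finitely many such families, so $\sum_i t_i \leq h\|d-p\|$ for a constant $h>1$ that depends only on the $a_i$. Since $d \in F'$, no inequality is violated at $d$ by more than $\dist(d,F)$. Therefore,
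\[
\|d-p\|^2 = \sum_i t_i \left( \langle a_i,d \rangle - b_i \right) \leq h \, \|d-p\| \dist(d,F) ,
\]
which gives the claim. \qed

\bigskip
\noindent
Let $\mathcal N(y) = \{ n \mid \langle n,y'-y \rangle \leq 0 \text{ for all } y' \in \mathcal C\}$ be the normal cone at $y \in \mathcal C$. It is the polyhedral cone generated by the normals of the inequalities that are active at $y$. Inequalities that are inactive at $y^\star$ remain so nearby. Thus, there is an $\varepsilon = \varepsilon(\hat x)>0$ with
\begin{equation}
\label{eq::eps}
\mathcal N(y) \subseteq \mathcal N(y^\star) \qquad \text{for all } y \in \mathcal C \text{ with } \|y-y^\star\|<\varepsilon .
\end{equation}
By Lemma~\ref{lem::reflection}, the residuals $n^m \defeq s^m-y^m$ and $n^\star \defeq s^\star-y^\star$ satisfy
\begin{equation}
\label{eq::normals}
n^m \in \mathcal N(y^m), \qquad n^\star \in \mathcal N(y^\star), \qquad d^m-e^m = n^m-n^\star .
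\end{equation}

\begin{lemma}
\label{lem::rate}
There is a constant $q \in (0,1)$, independent of $\hat x$ and of the initialization, such that
\[
\|e^m\|^2 \leq \tfrac12 \, \Delta \; q^{\,\max\{0,\; m-2-\Delta/\varepsilon^2\}} \qquad \text{for all } m \geq 1 .
\]
\end{lemma}

\textit{Proof.}
We intersect the shifted normal cone with its mirror image:
\[
F \defeq \mathcal N(y^\star)-n^\star, \qquad S \defeq F \cap MF, \qquad \tau_m \defeq \dist(d^m,S) .
\]
Then $0 \in S$ and $MS=S$. For $p \in S$ we have $n^\star+p \in \mathcal N(y^\star)$, so~\eqref{eq::normals} gives
\[
\langle d^m-e^m-p,\, e^m \rangle = \langle n^m, y^m-y^\star \rangle - \langle n^\star+p,\, y^m-y^\star \rangle \geq 0 .
\]
Together with~\eqref{eq::recursion}, this yields\footnote{For $p=0$, this is essentially the descent inequality used in the convergence analysis of ALADIN~\cite{Jiang}. The rate comes from letting $p$ range over $S$.}
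\[
\|d^{m+1}-Mp\|^2 = \|d^m-e^m-p\|^2 \leq \|d^m-p\|^2 - \|e^m\|^2 .
\]
Minimizing over $p \in S$, we obtain
\begin{equation}
\label{eq::descent}
\tau_{m+1}^2 \leq \tau_m^2 - \|e^m\|^2 , \qquad \text{where} \quad \tau_1^2 \leq \|d^1\|^2 \leq \Delta/2 .
\end{equation}

If $\|e^m\|<\varepsilon$, then $d^m-e^m \in F$ by~\eqref{eq::eps} and~\eqref{eq::normals}. This has two consequences:
\[
\dist(d^m,F) \leq \|e^m\| \qquad \text{and} \qquad d^{m+1} \in MF .
\]
Thus, if $m \geq 2$ and both $\|e^{m-1}\|$ and $\|e^m\|$ are less than $\varepsilon$, Lemma~\ref{lem::hoffman} with $F'=MF$ gives $\tau_m \leq h\|e^m\|$, and~\eqref{eq::descent} implies
\begin{equation}
\label{eq::contraction}
\tau_{m+1}^2 \leq q \, \tau_m^2 \qquad \text{with} \quad q \defeq 1-h^{-2} .
\end{equation}
One $h$ serves for all $\hat x$, because $M$ is fixed and $F$ is a translate of one of finitely many cones.

By~\eqref{eq::descent}, at most $\Delta/(2\varepsilon^2)$ indices satisfy $\|e^m\| \geq \varepsilon$. Hence,~\eqref{eq::contraction} fails for at most $1+\Delta/\varepsilon^2$ indices. The claim follows, since $\tau_m$ never increases and $\|e^m\| \leq \tau_m$, both by~\eqref{eq::descent}. \qed

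\section{Recursive Feasibility of the Real-Time Controller}
\label{sec::feas}

It remains to determine how large an error the margins can absorb. We use the shifted trajectory with a feedback correction from~\cite{Chisci} and~\cite[Lemma~2]{Shi}. Applying it to an infinite trajectory removes the need for a terminal region.

\begin{lemma}
\label{lem::shift}
If $V_N(\hat x)=V_\infty(\hat x)<\infty$ and $\|x^+-x_1^\star\|_2 \leq (1-\beta)r$, then $x^+ \in \mathbb X$ and $V_N(x^+)<\infty$.
\end{lemma}

\textit{Proof.}
Let $(x_k,u_k)_{k \geq 0}$ attain $V_\infty(\hat x)$. It exists as the point of least weighted norm in a non-empty closed convex subset of $\ell^2$. Its cost from time $N$ on is at least $\|x_N\|_P^2$. Its truncation is therefore feasible for~\eqref{eq::MPC} with cost at most $V_\infty(\hat x)=V_N(\hat x)$, and uniqueness gives $x_1=x_1^\star$.

By~\eqref{eq::Z}, the vector $\xi_k = (A+BK)^k(x^+-x_1)$ lies in $(\beta^k-\beta^{k+1})\mathbb Z$. As $\mathbb Z$ is convex, we have $\{\xi_k\} \oplus (1-\beta^k)\mathbb Z \subseteq (1-\beta^{k+1})\mathbb Z$, and consequently
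\[
x_{k+1}+\xi_k \in \mathbb Y_k \qquad \text{and} \qquad u_{k+1}+K\xi_k \in \mathbb W_k \qquad \text{for all } k \geq 0 .
\]
These states and inputs form a trajectory that starts at $x^+ \in \mathbb Y_0 = \mathbb X$. \qed

\subsection{Main result}
We call the closed loop \emph{recursively feasible} if~\eqref{eq::MPC} is feasible at every sampling time, every applied input lies in $\mathbb U$, and every successor state lies in $\mathbb X$. The following is the corrected form of~\cite[Thm.~1]{Shi}. The hypothesis on $V_\infty$ in part~(b) is the standing assumption stated after Eq.~(26) of that paper.

\begin{theorem}
\label{thm::main}
Let $\sigma>0$ satisfy $B^\tr QB \preceq \sigma R$, and set $\rho = \lambda_{\min}(Q)(1-\beta)^2r^2$.
\begin{enumerate}
\item[(a)] For every $\hat x$ with $V_N(\hat x)<\infty$ and every $\overline\Delta \geq 0$, there is a $\kappa \in (0,1)$ such that Algorithm~\ref{alg::mpc} satisfies
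\begin{equation}
\label{eq::main}
\|x_0^+-x_1^\star\|_Q^2 \leq \sigma(1+\kappa)\kappa^{\overline m+1}\Delta
\end{equation}
for all $\overline m \geq 1$ and all initializations with $\Delta \leq \overline\Delta$.
\item[(b)] Let $V_N$ be finite at the first measurement, and let $V_N=V_\infty$ at every measurement at which $V_N$ is finite. The closed loop is recursively feasible if, at each sampling time, $\overline m \geq 1$ satisfies
\begin{equation}
\label{eq::mbar}
\overline m \geq \log_\kappa \left( \frac{\rho}{(1+\kappa)\,\sigma\Delta} \right) - 1 ,
\end{equation}
where $\Delta$ and $\kappa$ belong to that sampling time. For $\Delta=0$, condition~\eqref{eq::mbar} is void.
\end{enumerate}
\end{theorem}

\textit{Proof.}
Since $x_0^+-x_1^\star = B(u_0-u_0^\star)$, we have
\begin{equation}
\label{eq::output}
\|x_0^+-x_1^\star\|_Q^2 \leq \sigma \|u_0-u_0^\star\|_R^2 \leq \sigma \|e^{\overline m}\|^2 .
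\end{equation}
Set $\Gamma = \overline\Delta/\varepsilon^2$ and $\kappa = \max\{q,\, 2^{-1/(\Gamma+3)}\}$. Lemma~\ref{lem::rate} gives
\[
\|e^{\overline m}\|^2 \leq \kappa^{\Gamma+3} \, \Delta \, \kappa^{\overline m-2-\Gamma} = \kappa^{\overline m+1}\Delta ,
\]
which proves~(a). For~(b), suppose that $V_N$ is finite at the current measurement. Condition~\eqref{eq::mbar} says that the right-hand side of~\eqref{eq::main} is at most $\rho$. Hence, $\|x_0^+-x_1^\star\|_2 \leq (1-\beta)r$, and Lemma~\ref{lem::shift} yields $x_0^+ \in \mathbb X$ and $V_N(x_0^+)<\infty$. Moreover, $u_0 \in \mathbb W_0=\mathbb U$, because $y^{\overline m} \in \mathcal C$. Induction over the sampling times completes the proof. \qed

\begin{remark}
\label{rem::printed}
The estimate and the iteration bound printed in~\cite{Shi} are, respectively, the first and the second inequality in
\begin{equation}
\label{eq::printed}
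\|x_0^+-x_1^\star\|_2 \leq \sigma(1+\kappa)\kappa^{\overline m+1}\Delta \leq (1-\beta)r .
\end{equation}
If $\lambda_{\min}(Q)\sigma\Delta \geq 1$, the square root of~\eqref{eq::main} gives the first inequality with $\sqrt\kappa$ in place of $\kappa$. The second is then sufficient for Lemma~\ref{lem::shift}. Thus, both printed claims hold in this range. Section~\ref{sec::square} shows that they can fail outside of it.
\end{remark}

\subsection{An explicit iteration bound}
The proof of the theorem is complete. For offline design, however, one would like a bound that does not involve $\varepsilon(\hat x)$. The same recursion provides one. We use the fact that a monotone summable sequence decays at least like $1/m$, a device applied to splitting methods in~\cite{Davis}.

\begin{proposition}
\label{prop::explicit}
Theorem~\ref{thm::main}(b) remains true if~\eqref{eq::mbar} is replaced by $\overline m \geq 1+\sigma\Delta/\rho$. If $\Delta \leq \overline\Delta$ at all sampling times, it also remains true with~\eqref{eq::mbar} and the single constant $\kappa = 2^{-1/(2+\sigma\overline\Delta/\rho)}$.
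\end{proposition}

\textit{Proof.}
By~\eqref{eq::output} and the proof of part~(b), it suffices to show that $\sigma\|e^{\overline m}\|^2 \leq \rho$. For $\Delta=0$ this follows from~\eqref{eq::descent}, so let $\Delta>0$. Set $f_m = \langle n^m,e^m \rangle \geq 0$. For $m \geq 2$,~\eqref{eq::recursion} and~\eqref{eq::normals} give $n^{m+1}+e^{m+1} = n^{m-1}-Me^m$. We take the inner product with $e^{m+1}$ and use $n^{m-1} \in \mathcal N(y^{m-1})$ to find
\[
f_{m+1}+\|e^{m+1}\|^2 \leq f_{m-1} + \tfrac12\|e^m\|^2 + \tfrac12\|e^{m+1}\|^2 .
\]
Thus, $E_m = \|e^m\|^2+2f_m+2f_{m-1}$ is non-increasing. Since $\langle n^\star,e^m \rangle \leq 0$, we also have
\[
\|d^m\|^2-\|d^{m+1}\|^2 = \|e^m\|^2 + 2\langle n^m-n^\star,e^m \rangle \geq \|e^m\|^2+2f_m
\]
for $m \geq 1$. Therefore, $(m-1)\|e^m\|^2 \leq \sum_{j=2}^m E_j \leq 2\|d^1\|^2 \leq \Delta$, which proves the first claim. For the second, only the case $\overline m < 1+\sigma\overline\Delta/\rho$ remains. There, $\kappa^{\overline m+1} \geq \frac12$, so~\eqref{eq::descent} and~\eqref{eq::mbar} give $\sigma\|e^{\overline m}\|^2 \leq \sigma\Delta/2 \leq \sigma\kappa^{\overline m+1}\Delta \leq \rho$. \qed

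\section{Case Study}
\label{sec::case}

This section shows that the corrections in Theorem~\ref{thm::main} cannot be avoided. Consider the state $x=(\theta,\phi,\psi)$ and the system
\[
\theta^+=0, \qquad \phi^+=\theta+u, \qquad \psi^+=\phi
\]
with $Q=I$, $R=1$, $\sigma=1$, and $N=2$. The Riccati solution is $P=\mathrm{diag}(\frac53,2,1)$. We choose $K=0$, $\beta=\frac12$, $r=\frac1{64}$, and
\[
\mathbb X=\{x \mid \psi \leq 1+3r\}, \qquad \mathbb U=\{u \mid u \geq -3\} .
\]
The ellipsoid $\mathbb Z$ with semi-axes $r,2r,4r$ along the coordinates satisfies~\eqref{eq::Z}, and it solves~\cite[Eq.~(11)]{Shi} for $\alpha=\frac14$. It gives $\mathbb Y_1=\{\psi \leq 1+r\}$, $\mathbb Y_2=\{\psi \leq 1\}$, and $\mathbb W_k=\mathbb U$. Every minimizer of~\eqref{eq::MPC} has $u_1=0$ and $x_2=(0,0,\psi_2)$. Zero inputs continue it feasibly at the cost $\psi_2^2=\|x_2\|_P^2$, so $V_\infty \leq V_2$. Truncation gives the reverse inequality. Hence, $V_2=V_\infty$ at all feasible states.

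\bigskip
\noindent
Let $\hat x=(4-4\eta,0,0)$ with $0<\eta \leq \frac14$. The variables $(u_0,\phi_1,\psi_2)$ decouple from the others, both in~\eqref{eq::MPC} and in Algorithm~\ref{alg::mpc}. We initialize the others exactly and display only these three. They have unit weights, the inequalities $u_0 \geq -3$ and $\phi_1 \leq 1$, and the equations $\psi_2=\phi_1=u_0+4-4\eta$. It follows that
\[
y^\star=(-3+4\eta,\,1,\,1) \qquad \text{and} \qquad M=I-\tfrac23\,\mathbf 1\mathbf 1^\tr, \quad \mathbf 1=(1,1,1)^\tr .
\]
Only $\phi_1 \leq 1$ is active at $y^\star$, so $n^\star=(0,\nu,0)$ for some $\nu \geq 0$. By Lemma~\ref{lem::reflection},
\begin{equation}
\label{eq::example}
d^m=(a,b,c) \ \text{ with } b \geq 0 \qquad \Longrightarrow \qquad e^m=(\max\{a,-4\eta\},\,0,\,c) .
\end{equation}
Any $d^1$ can be realized by $w^1=y^\star+2d^1$ and $\lambda^1=\lambda^\star$ (and $z_0=\hat x$ in the notation of~\cite{Shi}), for which $\Delta=4\|d^1\|^2$.

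\subsection{The missing square}
\label{sec::square}
Take $d^1=(2r,0,0)$ and $\overline m=1$. Then $\Delta=16r^2$, and every $\kappa \in (0,1)$ satisfies
\[
\sigma(1+\kappa)\kappa^2\Delta < 32r^2 = (1-\beta)r .
\]
The printed iteration bound in~\eqref{eq::printed} is therefore met. However,~\eqref{eq::example} gives $\|x_0^+-x_1^\star\|_2=2r$, which contradicts the printed estimate. Feasibility is lost, too. At $x_0^+=(0,1+2r,0)$, every input leads to $\psi=1+2r$, which is not allowed in $\mathbb Y_1$.

\subsection{Dependence of the rate constant}
Let $d(j)=\eta\,(-2j-2,\,2j+1,\,-2)$. If $d^m=d(j)$ with $j \geq 1$, then~\eqref{eq::example} and~\eqref{eq::recursion} give
\[
e^m=\eta\,(-4,0,-2) \qquad \text{and} \qquad d^{m+1}=\eta\,M(2-2j,\,2j+1,\,0)=d(j-1) .
\]
Starting from $d^1=d(\overline m)$, we obtain
\[
\|x_0^+-x_1^\star\|_Q^2=16\eta^2 \qquad \text{and} \qquad \Delta=4\eta^2(8\overline m^2+12\overline m+9) \leq 116\,\eta^2\,\overline m^2 .
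\]
Thus,~\eqref{eq::main} requires $16 \leq 232\,\overline m^2\kappa^{\overline m+1}$, which no fixed $\kappa<1$ satisfies for all $\overline m$. The choice $\eta=\frac14$ keeps $\hat x$ fixed and shows that $\kappa$ in~\eqref{eq::main} must depend on $\overline\Delta$. The choice $\eta=1/(4\overline m)$ keeps $\Delta \leq 8$ and shows that it must depend on $\hat x$.

\section{Conclusions and Outlook}
The corrected form of~\cite[Thm.~1]{Shi} follows from one descent inequality, Hoffman's bound, and a shifted infinite trajectory. The rate constant in the error estimate cannot be chosen uniformly, but Proposition~\ref{prop::explicit} gives an iteration count that ensures recursive feasibility, under the assumptions of Theorem~\ref{thm::main}(b), without this constant. All bounds are stated in terms of the initialization error at the current sampling time. Bounding this error a priori along the warm-started closed loop, and the related question of asymptotic stability, have not been addressed here.

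\begin{thebibliography}{00}

\bibitem{Rawlings}
J.~Rawlings, D.~Mayne, and M.~Diehl, {\em Model Predictive Control: Theory, Computation, and Design}, 2nd ed. Nob Hill Publishing, 2017.

\bibitem{Chisci}
L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: predictive control with restricted constraints,'' {\em Automatica}, vol.~37, pp.~1019--1028, 2001.

\bibitem{Shi}
J.~Shi, Y.~Jiang, J.~Oravec, and B.~Houska, ``Parallel {MPC} for linear systems with state and input constraints,'' {\em IEEE Control Systems Letters}, 2022. Numbering refers to arXiv:2207.00037.

\bibitem{Jiang}
Y.~Jiang, J.~Oravec, B.~Houska, and M.~Kvasnica, ``Parallel {MPC} for linear systems with input constraints,'' {\em IEEE Transactions on Automatic Control}, vol.~66, no.~7, pp.~3401--3408, 2021. See also arXiv:1903.06790.

\bibitem{Houska}
B.~Houska, J.~Frasch, and M.~Diehl, ``An augmented {L}agrangian based algorithm for distributed non-convex optimization,'' {\em SIAM Journal on Optimization}, vol.~26, no.~2, pp.~1101--1127, 2016.

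\bibitem{Hoffman}
A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' {\em Journal of Research of the National Bureau of Standards}, vol.~49, no.~4, pp.~263--265, 1952.

\bibitem{Lions}
P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' {\em SIAM Journal on Numerical Analysis}, vol.~16, no.~6, pp.~964--979, 1979.

\bibitem{Bauschke}
H.~H. Bauschke and J.~M. Borwein, ``On projection algorithms for solving convex feasibility problems,'' {\em SIAM Review}, vol.~38, no.~3, pp.~367--426, 1996.

\bibitem{Deutsch}
F.~Deutsch and H.~Hundal, ``The rate of convergence of {D}ykstra's cyclic projections algorithm: the polyhedral case,'' {\em Numerical Functional Analysis and Optimization}, vol.~15, pp.~537--565, 1994.

\bibitem{Pena}
J.~Pe\~na, J.~C. Vera, and L.~F. Zuluaga, ``Linear convergence of the {D}ouglas--{R}achford algorithm via a generic error bound condition,'' arXiv:2111.06071, 2021.

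\bibitem{Treek}
K.~van Treek, J.~F. Pe\~na, J.~C. Vera, and L.~F. Zuluaga, ``Linear convergence and error bounds for optimization without strong convexity,'' arXiv:2510.27540, 2025.

\bibitem{Davis}
D.~Davis and W.~Yin, ``Convergence rate analysis of several splitting schemes,'' in {\em Splitting Methods in Communication, Imaging, Science, and Engineering}, pp.~115--163, Springer, 2016.

\end{thebibliography}
\end{document}
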